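# The Fast-Sampling Error of Distributed MAP Estimation: An Exact $T_s\ln(1/T_s)$ Law for Linear Diffusions in Strongly Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed maximum a posteriori (D-MAP) algorithm of Jakubiec and Ribeiro updates its Lagrange multipliers once per sample on a sliding window of $W$ samples. We determine how far its newest estimate is from the centralized one when the sampling time $T_s$ is small. The signal is a nondegenerate linear diffusion, and each sensor of a fixed connected network observes the whole state in smooth, strongly log-concave noise. The window has bounded duration and no arrival cost, and the stepsize is a fixed stable multiple of $T_s$. Under these conditions the steady state mean squared gap has exact order $T_s\ln(1/T_s)+1/(W^2T_s)$. It vanishes if and only if $W\sqrt{T_s}\to\infty$, and it diverges for fixed $W$. For windows of fixed duration we obtain the leading coefficient in closed form. The second term constrains every algorithm with a one-sample communication delay. The logarithmic term is due to the scalar stepsize, and a tridiagonal step removes it.**

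***Index Terms*—Distributed estimation, dual gradient descent, sliding windows, fast sampling.**

## I. Introduction

We study a sensor network that tracks a continuous time signal and communicates once per sample. In the D-MAP algorithm [1], each sensor solves a local smoothing problem on a sliding window, and Lagrange multipliers put a price on disagreement between neighbors. Faster sampling gives the prices more updates per second. It also places the unknowns closer together in time, which makes the smoothing problem stiffer. We ask which effect prevails, and by how much.

Price based estimation goes back to [2], [3], and windowed MAP formulations remain in use for distributed tracking [4], [5]. The analysis in [1] balances a contraction of the dual iteration against the drift of the optimal multipliers. Bounds of this type have since been developed for the alternating direction method of multipliers [6], [7], for general time-varying programs [8], and for windowed streaming losses [9]. They rely on Euclidean curvature constants. In our problem the extreme curvatures have orders $T_s$ and $1/T_s$, so the condition number grows as $T_s^{-2}$. In particular, the factor multiplying the drift in the primal bound of [1] is at least of order $T_s^{-3}$. That bound therefore does not establish the conclusion drawn in [1], that faster sampling makes the gap arbitrarily small.

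A second line of work compares consensus Kalman filters with the centralized filter as the number of fusion steps or the consensus gain grows [10]–[12]. These filters exchange current quantities, whereas D-MAP renegotiates a whole past trajectory. The unavoidable effect of communication delay has recently been quantified for static hypothesis testing [13]. To our knowledge, neither line gives the fast-sampling error of a sliding window dual method.

This paper finds that error, with matching upper and lower bounds, for fully observed nondegenerate linear diffusions in smooth strongly log-concave noise. Sensors may differ from one another, and the drift need not be stable. The main step is to show that an observation of age $j$ affects the gap with weight proportional to $j^{-1/2}$, and that the motion of the window cuts this long memory off at $j\approx T_s^{-2/3}$.

Section II describes the model and the algorithm. Section III lists the assumptions and proves three results under them: (i) an exact law for D-MAP (Theorem 1); (ii) a lower bound for all algorithms with delayed communication (Theorem 2); and (iii) a preconditioned D-MAP that attains the order of this lower bound (Theorem 3). Section IV evaluates the leading coefficient in examples, and Section V concludes.

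## II. Problem Formulation

Consider $K$ sensors joined by an undirected graph with Laplacian $L$, and abbreviate $h=T_s$. Sampling a linear diffusion in $\mathbb R^J$ with drift matrix $A_a$ and noise intensity $Q_a$ gives

$$s^n=As^{n-1}+u^n,\qquad A=e^{A_ah},\qquad u^n\sim\mathcal N(0,Q),\qquad Q=\int_0^he^{A_a\tau}Q_ae^{A_a^T\tau}d\tau. \tag{1}$$

Sensor $k$ observes

$$x_k^n=s^n+h^{-1/2}w_k^n, \tag{2}$$

where $w_k^n$ has density proportional to $e^{-V_k}$ and all noise variables are independent. The scaling keeps the information per unit time constant. The Fisher information is $S_k=\mathbb E[\nabla V_k\nabla V_k^T]=\mathbb E[\nabla^2V_k]$. The Gaussian model of [1, Sec. II-B] with invertible observation matrices $H_k$ reduces to (2) after multiplication by $H_k^{-1}$, with $S_k=H_k^TR_{ak}^{-1}H_k$.

The window at time $t$ contains samples $t-W+1,\dots,t$ and has duration $T=Wh$. A window vector is $\phi=(\phi_1,\dots,\phi_W)$, with position $W$ the newest. The true signal on the window is $s(t)$. We use the inner product $\langle\phi,\psi\rangle=h\sum_i\phi_i^T\psi_i$ and its norm $\|\cdot\|$, and write $|\cdot|$ for the Euclidean norm of one entry. The vector $\delta_ia$ equals $a/h$ at position $i$ and zero elsewhere, so that $\langle\delta_ia,\phi\rangle=a^T\phi_i$.

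The prior is described by the symmetric operator $D$ with

$$\langle\phi,D\phi\rangle=\sum_{i=2}^W(\phi_i-A\phi_{i-1})^TQ^{-1}(\phi_i-A\phi_{i-1}).$$

As in the version analyzed in [1], the oldest state carries no arrival cost. Define the score $\ell_k^n(\sigma)=h^{-1/2}\nabla V_k(\sqrt h(x_k^n-\sigma))$, and let $\ell_k(\cdot,t)$ apply these scores entrywise on the window. The centralized MAP estimate $s^*(t)$ is the zero of

$$\Phi_{c,t}(\sigma)=D\sigma-\sum_k\ell_k(\sigma,t). \tag{3}$$

### A. Distributed MAP Estimator

Stack the window vectors of all sensors. Matrices act on their natural index, so $L$ mixes sensors and $D$ mixes positions. Write the stepsize of [1] as $\epsilon=\eta h/2$, and collect the multipliers of sensor $k$ and its neighbors $l$ into the price $p_k=h^{-1}\sum_l(\lambda_{kl}-\lambda_{lk})$. Iterations (17)–(18) of [1] then read as follows.

*Primal iteration.* The local estimates $\hat s(t)$ solve

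$$\Phi_t(\hat s(t))=p(t),\qquad[\Phi_t(\sigma)]_k=K^{-1}D\sigma_k-\ell_k(\sigma_k,t). \tag{4}$$

*Dual iteration.* Starting from $p(0)=0$,

$$p(t+1)=Z\big(p(t)-\eta L\hat s(t)\big). \tag{5}$$

If a price stays attached to its sample and new prices start at zero, then $Z$ is the shift $U\phi=(\phi_2,\dots,\phi_W,0)$. If a price stays attached to its window position, then $Z=I$. The description in [1] admits both readings, and we cover both. The quantity of interest is the gap at the newest sample,

$$d_k(t)=\hat s_{k,W}(t)-s^*_W(t).$$

Let $\mathcal U$ be the subspace of stacked vectors that sum to zero over sensors, and let $\Pi$ be the orthogonal projection onto it. Prices lie in $\mathcal U$. We write $p=L^{1/2}\mu$ with $\mu\in\mathcal U$, and $L^{-1/2}$ denotes the pseudoinverse of $L^{1/2}$.

### B. Evolution of the Centralized Estimate

Let $\tilde s(t)$ be obtained by shifting $s^*(t-1)$ and appending the prediction $As_W^*(t-1)$. Then

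$$\Phi_{c,t}(\tilde s(t))=h\delta_1A^{-T}\beta(t)-h\delta_W\alpha(t), \tag{6}$$

where $\alpha(t)=\sum_k\ell_k^t(As^*_W(t-1))$ and $\beta(t)=\sum_k\ell_k^{t-W}(s_1^*(t-1))$.

Indeed, the appended transition has zero residual, so only the two ends of the window can violate optimality. At position $W$ the violation is $-\alpha(t)$. At position 1 it is the deleted term $-h^{-1}Q^{-1}(s_2^*-As_1^*)$, evaluated at time $t-1$. This equals $A^{-T}\beta(t)$ by the optimality condition for the discarded state.

## III. Convergence Properties

We make the following assumptions.

**(A1)** The graph is connected, $K\ge2$, and $Q_a\succ0$.

**(A2)** Each $V_k$ has a bounded Lipschitz Hessian, and $\nabla^2V_k\succeq S_k^-\succ0$ everywhere.

**(A3)** The constant $\eta>0$ is fixed and satisfies $S^--\frac\eta2L\succ0$, where $S^-=\operatorname{diag}(S_k^-)$.

**(A4)** We have $h\le1/4$, $W\ge2$, and $T\le T_0$ for a fixed $T_0$.

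Assumption (A2) is the counterpart of the curvature assumptions in [1]. Assumption (A3) holds whenever $\eta\lambda_{\max}(L)<2\min_k\lambda_{\min}(S_k^-)$. Throughout, $c$, $C$, and the constants implicit in $\lesssim$ and $\asymp$ may depend on the graph, $A_a$, $Q_a$, the $V_k$, the step constants, and $T_0$. *They never depend on $h$ or $W$.*

Set $\partial\phi_i=(\phi_i-\phi_{i-1})/h$ for $i\ge2$ and $\|\phi\|_+^2=\|\phi\|^2+\|\partial\phi\|^2$. Let $\|\cdot\|_-$ be the dual norm. Telescoping $|\phi_i|^2$ and averaging over the starting position gives

$$\max_i|\phi_i|^2\le\frac{\|\phi\|^2}T+2\|\phi\|\|\partial\phi\|\lesssim\frac{\|\phi\|_+^2}T,\qquad\|\delta_ia\|_-\lesssim\frac{|a|}{\sqrt T}. \tag{7}$$

Define $D_0$ by $\langle\phi,D_0\phi\rangle=\langle\partial\phi,Q_a^{-1}\partial\phi\rangle$. Since $A=I+O(h)$, $hQ^{-1}=Q_a^{-1}+O(h)$, and $h\|\partial\phi\|\le2\|\phi\|$, we have

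$$\|\phi\|^2+\langle\phi,D\phi\rangle\asymp\|\phi\|_+^2,\qquad|\langle\phi,(D-D_0)\psi\rangle|\lesssim\|\phi\|\|\psi\|_++\|\phi\|_+\|\psi\|. \tag{8}$$

Hence the Jacobians of $\Phi_t$ and $\Phi_{c,t}$ are symmetric, with quadratic forms comparable to $\|\phi\|_+^2$. If $\bar B$ is a Jacobian of $\Phi_t$ and $\bar H=L^{1/2}\bar B^{-1}L^{1/2}$, then

$$\langle\phi,\bar H\phi\rangle\asymp\|\phi\|_-^2\ \text{ on }\mathcal U, \tag{9}$$

and (A3) gives

$$\langle\phi,(\bar B-\tfrac\eta2L)\phi\rangle\gtrsim\|\phi\|_+^2,\qquad\eta\bar H\preceq(2-c)I. \tag{10}$$

For fixed $h$ and $W$, (9)–(10) make the update of $\mu$ a uniform strict contraction. When (3)–(5) are written in terms of estimation errors, they involve only the noise in the window, because $Ds(t)$ depends only on the $u^n$. Prices and estimation errors therefore approach a unique stationary regime in mean square. Expectations concerning (4)–(5) refer to this regime.

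**Theorem 1:** Assume (A1)–(A4), let $Z\in\{U,I\}$, and define the positive definite matrix

$$M_k=\frac{2K}{3\pi\eta}\sum_{l=1}^K\big[L^{-1/2}\big]_{kl}^2\;Q_a^{1/2}S_lQ_a^{1/2}. \tag{11}$$

For every unit vector $a\in\mathbb R^J$,

$$\Big|\sqrt{\mathbb E(a^Td_k)^2}-\sqrt{a^TM_ka\;h\ln(1/h)}\Big|\le\frac{C\sqrt h}T. \tag{12}$$

In particular, if $h\to0$ and $T^2\ln(1/h)\to\infty$, then $\mathbb E[d_kd_k^T]/(h\ln(1/h))\to M_k$.

*Proof:* See Section III-A. ∎

The coefficient $M_k$ does not depend on the drift, the window duration, or the choice of $Z$. The noise laws enter only through their Fisher information.

Informally, $j$ dual steps remove the disagreement created by one observation only at frequencies below $\sqrt j$. What remains at the newest sample has size $j^{-1/2}$, the impulse response of $1/f$ noise [14]. Meanwhile the window has advanced by $jh$, which equals the resolved length $j^{-1/2}$ when $j=h^{-2/3}$. Summing $1/j$ up to this age produces $\frac23\ln(1/h)$.

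The right side of (12) is large for short windows. The next theorem shows that no price rule avoids this.

**Theorem 2:** Assume (A1), (A2), and (A4). Let $\bar s$ be any estimate computed without the newest observation $x_l^t$ of some sensor $l$. Then

$$\mathbb E|\bar s-s_W^*(t)|\ge\frac{c\sqrt h}T=\frac c{W\sqrt h}. \tag{13}$$

*Proof:* Replace $w=w_l^t$ by an independent copy $w'$. This leaves $\bar s$ unchanged and turns $s^*$ into $s'$, so $2\,\mathbb E|\bar s-s^*_W|\ge\mathbb E|s_W^*-s_W'|$. Subtracting the two optimality conditions gives

$$\bar B(s^*-s')=\sqrt h\,\delta_W\kappa,\qquad\kappa=\nabla V_l(w+\xi)-\nabla V_l(w'+\xi),$$

where $\xi=\sqrt h(s^t-s_W')$ and $\bar B$ is an average of Jacobians of $\Phi_{c,t}$. By (A2), $|\kappa|\gtrsim|w-w'|$. Cauchy–Schwarz against the constant window vector $\phi\equiv\kappa$ yields

$$\kappa^T(s_W^*-s_W')=\sqrt h\langle\delta_W\kappa,\bar B^{-1}\delta_W\kappa\rangle\ge\frac{\sqrt h|\kappa|^4}{\langle\phi,\bar B\phi\rangle}\gtrsim\frac{\sqrt h|\kappa|^2}T.$$

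Thus $|s^*_W-s'_W|\gtrsim\sqrt h|w-w'|/T$, and (13) follows. ∎

**Corollary 1:** Under (A1)–(A4), D-MAP satisfies

$$\mathbb E|d_k|^2\asymp h\ln\frac1h+\frac1{W^2h}. \tag{14}$$

*Proof:* The upper bound follows from (12). Theorem 2 applies because $\hat s_k(t)$ does not use $x_l^t$ for $l\ne k$, and it gives the lower bound $ch/T^2$. If $T^2\ln(1/h)$ exceeds a large constant, (12) also gives the lower bound $ch\ln(1/h)$. Otherwise $h\ln(1/h)\lesssim h/T^2$. ∎

The gap therefore vanishes exactly when $W\sqrt h\to\infty$. With a fixed number of samples in the window, faster sampling makes it diverge. The centralized estimate also deteriorates in that regime, since its window contains less and less information.

To remove the logarithm we use the standard idea of preconditioning by the natural norm of the problem [15], [16]. The transport of prices must be adapted to the same norm. Define the tridiagonal operator $P$ and the modified shift $\tilde U$ by

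$$\langle\phi,P\phi\rangle=T|\phi_1|^2+\|\partial\phi\|^2,\qquad\tilde U\phi=(\phi_1+\phi_2,\phi_3,\dots,\phi_W,0),$$

and replace (5) by

$$p(t+1)=\tilde U\big(p(t)-\eta'LP\hat s(t)\big). \tag{15}$$

The departing price is thus passed to its successor. The messages are the same as in D-MAP.

**Theorem 3:** Assume (A1), (A2), and (A4). There is $\eta_0>0$, independent of $h$ and $W$, such that for each fixed $\eta'\in(0,\eta_0]$ the iteration (4), (15) satisfies

$$\limsup_{t\to\infty}\mathbb E|d_k(t)|^2\le\frac C{W^2h}.$$

By Theorem 2 this order is optimal among algorithms with a one-sample communication delay.

*Proof:* See Appendix C. ∎

### A. Proof of Theorem 1

We first linearize the scores. We then compute the response of the dual iteration on a motionless window, and finally account for the motion.

The variables $\nu_k^n=h^{-1/2}\nabla V_k(w_k^n)$ are independent and centered, with covariance $S_k/h$. The *linearized system* is (3)–(5) with $\ell_k^n(\sigma)$ replaced by $\nu_k^n+S_k(s^n-\sigma)$. For Gaussian noise it is the original system. Since $S_k\succeq S_k^-$, properties (6), (9), and (10) hold for it as well.

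**Lemma 1:** Mark quantities of the linearized system by $\circ$. Then

$$\mathbb E\|\hat s-\hat s^\circ\|_+^2\lesssim h/T,\qquad\mathbb E\|s^*-s^{*\circ}\|_+^2\lesssim h/T.$$

The second bound does not use (A3).

*Proof:* See Appendix B. ∎

By (7), linearization changes $d_k$ by $O(\sqrt h/T)$ in root mean square. It therefore suffices to prove (12) for the linearized system, and we drop the mark $\circ$ in the rest of this subsection.

Put $S=\operatorname{diag}(S_k)$ and $S_c=\sum_kS_k$, and define

$$B=S+D/K,\qquad B_c=S_c+D,\qquad H=L^{1/2}B^{-1}L^{1/2},\qquad F=I-\eta H,$$

with $H$ and $F$ acting on $\mathcal U$. Let $e\in\mathbb R^{KJ}$ equal $a$ in block $k$ and zero elsewhere. Define

$$g_j=F^jL^{1/2}B^{-1}\delta_We,\qquad b=(KQ_a/\eta)^{1/2}\Pi e,\qquad c_j=4^{-j}\binom{2j}j,\qquad N=\lceil h^{-2/3}\rceil.$$

The sequence $g_j$ is the response on a motionless window.

**Lemma 2:** For all $j\ge0$,

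$$\|g_j\|_+\lesssim\frac{(1+j)^{-1/4}}{\sqrt T},\qquad\|g_j\|\lesssim\frac{(1+j)^{-3/4}}{\sqrt T},\qquad\|g_{j+1}-g_j\|\lesssim\frac{(1+j)^{-7/4}}{\sqrt T}. \tag{16}$$

Moreover,

$$\sum_{j=0}^N\big(|g_{j,W}-c_jb|^2+|g_{j,1}|^2\big)\lesssim T^{-2}. \tag{17}$$

*Proof:* See Appendix A. ∎

We next express the gap in terms of the noise. Write $\nu_c=\sum_k\nu_k$. The centralized error is

$$r(t)=s(t)-s^*(t)=B_c^{-1}\big(Ds(t)-\nu_c(t)\big).$$

The independent variables $\langle\phi,Ds\rangle$ and $\langle\phi,\nu_c\rangle$ are centered, with variances $\langle\phi,D\phi\rangle$ and $\langle\phi,S_c\phi\rangle$. Hence $\mathbb E\langle\phi,r\rangle^2=\langle\phi,B_c^{-1}\phi\rangle$, and (7) gives

$$\mathbb E|r_i(t)|^2\lesssim1/T. \tag{18}$$

The optimal price is $\Phi_t(\mathbf 1\otimes s^*)\in\mathcal U$. Its prior part is common to all sensors and is annihilated by $L^{-1/2}$. The optimal value of $\mu$ is therefore $-m(t)$, where

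$$m(t)=L^{-1/2}\big(\nu(t)+S(\mathbf 1\otimes r(t))\big).$$

The dual error $\chi=\mu+m$ satisfies $\hat s-\mathbf 1\otimes s^*=B^{-1}L^{1/2}\chi$. Consequently,

$$a^Td_k(t)=\langle g_0,\chi(t)\rangle,\qquad\chi(t+1)=ZF\chi(t)+m(t+1)-Zm(t).$$

Set $v_0=g_0$, and define

$$v_{j+1}=FU^Tv_j\quad\text{if }Z=U,\qquad v_{j+1}=U^Tv_j+g_{j+1}-g_j\quad\text{if }Z=I.$$

Unrolling the recursion for $\chi$ gives, in both cases,

$$a^Td_k(t)=\sum_{j\ge0}\big\langle v_j,\;m(t-j)-Um(t-j-1)\big\rangle. \tag{19}$$

For $Z=I$ this follows by comparing coefficients of $m(t-j)$, since $v_j-U^Tv_{j-1}=g_j-g_{j-1}$. For fixed $h$ and $W$, all these series converge geometrically.

**Lemma 3:** For either choice of $Z$,

$$\sum_{j\ge0}\big|v_{j,W}-c_jb\,\mathbb I\{j\le N\}\big|^2\lesssim T^{-2},\qquad\sum_{j\ge0}\|v_j\|_-^2\lesssim T^{-1}. \tag{20}$$

*Proof:* Let $y_j=v_j-g_j\mathbb I\{j\le N\}$. Let $F'=F$ if $Z=U$, and $F'=I$ otherwise. Then $y_0=0$ and

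$$y_{j+1}=F'\big(U^Ty_j+f_j^0+f_j\big),$$

with the following inputs.

For $j<N$, the inputs add up to $(U^T-I)g_j$. We let $f_j^0$ be its entry $-g_{j,1}$ at position 1, and $f_j=-h\partial g_j$ be the remaining entries. For $j\ge N$ we have $f_j^0=0$. If $Z=U$, then $f_N=U^Tg_N$ and all later $f_j$ vanish. If $Z=I$, each of these $f_j$ with $j\ge N$ has the additional term $g_{j+1}-g_j$. Lemma 2 gives

$$\sum_j\|f_j^0\|^2\lesssim\frac h{T^2},\qquad\sum_j\|f_j\|\lesssim\frac{hN^{3/4}+N^{-3/4}}{\sqrt T}\lesssim\sqrt{\frac hT}. \tag{21}$$

The value of $N$ was chosen to balance the two terms in the second bound.

Observe that $\|F'\|\le1$, that $\|U^Ty\|^2=\|y\|^2-h|y_W|^2$, and that $U^Ty$ is orthogonal to $f_j^0$. The part of $y$ driven by the inputs $f_j^0$ thus obeys

$$\|y_{j+1}\|^2\le\|y_j\|^2-h|y_{j,W}|^2+\|f_j^0\|^2.$$

Likewise, the part driven by a single input $f_i$ has $h\sum_j|y_{j,W}|^2\le\|f_i\|^2$. Telescoping and Minkowski's inequality yield

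$$\Big(h\sum_j|y_{j,W}|^2\Big)^{1/2}\le\Big(\sum_j\|f_j^0\|^2\Big)^{1/2}+\sum_j\|f_j\|\lesssim\frac{\sqrt h}T.$$

Together with (17), this proves the first claim.

For the second claim, (9)–(10) imply $\|F\phi\|^2+c\|F\phi\|_-^2\le\|\phi\|^2$ on $\mathcal U$. Telescoping gives $\sum_j\|g_j\|_-^2\lesssim\|g_0\|^2\lesssim1/T$, and the same bound for $v_j$ when $Z=U$. When $Z=I$, each input leaves the window within $W$ steps, and different inputs $f_j^0$ occupy different positions. Thus (21) gives $\sum_j\|y_j\|^2\lesssim Wh/T^2=1/T$, which suffices. ∎

We now evaluate (19), using

$$m(t)-Um(t-1)=L^{-1/2}\big[h\delta_W\nu^t+S\big(\mathbf 1\otimes(r(t)-Ur(t-1))\big)\big]. \tag{22}$$

The first term contributes $h\sum_jv_{j,W}^TL^{-1/2}\nu^{t-j}$, a sum of independent variables. By (20), its standard deviation is

$$\Big(h\sum_j|S^{1/2}L^{-1/2}v_{j,W}|^2\Big)^{1/2}=\Big(h\,|S^{1/2}L^{-1/2}b|^2\sum_{j\le N}c_j^2\Big)^{1/2}+O\Big(\frac{\sqrt h}T\Big).$$

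Stirling's formula gives $c_j^2=1/(\pi j)+O(j^{-2})$, so $\sum_{j\le N}c_j^2=\frac2{3\pi}\ln(1/h)+O(1)$. Also $\frac2{3\pi}|S^{1/2}L^{-1/2}b|^2=a^TM_ka$. This is the main term of (12).

It remains to show that the second term of (22) contributes $O(\sqrt h/T)$. With $\psi_j=\sum_lS_l[L^{-1/2}v_j]_l$, its contribution is

$$\sum_j\langle\psi_j,\;r(t-j)-Ur(t-j-1)\rangle.$$

Let $\gamma(t)=Ar_W(t-1)+u^t$ be the prediction error. Identity (6) gives

$$r(t)-Ur(t-1)=h\delta_W\gamma(t)-hB_c^{-1}\big[\delta_W\alpha(t)-\delta_1A^{-T}\beta(t)\big],$$

where $\alpha(t)=\nu_c^t+S_c\gamma(t)$ and $\beta(t)=\nu_c^{t-W}+S_cr_1(t-1)$.

The sequences $\gamma(t)$ and $r_1(t)$ are centered and have second moments $O(1/T)$ by (18). Their values are independent at separations larger than $W$. Since $W/T=1/h$, each $\xi\in\{\alpha,\beta,\gamma\}$ satisfies, for deterministic coefficients $\kappa_j$,

$$\mathbb E\Big(\sum_j\kappa_j^T\xi(t-j)\Big)^2\lesssim\frac1h\sum_j|\kappa_j|^2. \tag{23}$$

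By (23), (7), and (20), the terms containing $\alpha$ and $\beta$ have second moment at most of order

$$h\sum_j\max_i|[B_c^{-1}\psi_j]_i|^2\lesssim\frac hT\sum_j\|v_j\|_-^2\lesssim\frac h{T^2}.$$

The last term is $h\sum_j\psi_{j,W}^T\gamma(t-j)$. Split $v_{j,W}$ into $c_jb\,\mathbb I\{j\le N\}$ and a remainder. By (20) and (23), the remainder contributes a second moment $O(h/T^2)$. By Minkowski's inequality, the first part contributes a root mean square at most of order

$$\frac h{\sqrt T}\sum_{j\le N}c_j\lesssim h\sqrt{\frac NT}\lesssim\frac{\sqrt h}T.$$

This proves (12). The matrix limit follows by polarization. Finally, $M_k\succ0$ because row $k$ of $L^{-1/2}$ is nonzero. ∎

## IV. Examples

We evaluate (11) for scalar signals in Gaussian noise, so that $S_k^-=S_k$. These are coefficients for a fixed network. At fixed $T$, the relative error guaranteed by (12) decays only as $1/\sqrt{\ln(1/h)}$.

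### A. Identical Sensors

If all $S_k$ equal $S_0$, then $M_k=2KQ_aS_0[L^\dagger]_{kk}/(3\pi\eta)$. The network average is proportional to $\operatorname{tr}L^\dagger$, the quantity that also governs noisy consensus [17]. Assumption (A3) reads $\eta<2S_0/\lambda_{\max}(L)$, so

$$\inf_\eta\frac1K\sum_kM_k=\frac{Q_a}{3\pi}\lambda_{\max}(L)\operatorname{tr}L^\dagger\ge\frac{(K-1)Q_a}{3\pi}.$$

Equality holds on the complete graph. On a ring of even length the infimum is $(K^2-1)Q_a/(9\pi)$. The best coefficient does not depend on sensor quality: better sensors permit larger steps, but they inject proportionally more disagreement.

### B. Two Unequal Sensors

For $K=2$ we have $M_1=M_2=Q_a(S_1+S_2)/(6\pi\eta)$, and (A3) reads $\eta<2S_1S_2/(S_1+S_2)$. Hence

$$\inf_\eta M_k=\frac{Q_a}{12\pi}\Big(2+\frac{S_1}{S_2}+\frac{S_2}{S_1}\Big).$$

The weak sensor limits the step, while the strong one drives the disagreement. Improving only the stronger sensor increases this coefficient.

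## V. Conclusion

Under (A1)–(A4), the mean squared gap between D-MAP and the centralized estimate has exact order $T_s\ln(1/T_s)+1/(W^2T_s)$. For windows of fixed duration its leading coefficient is (11). Faster sampling closes the gap only if the window grows faster than $T_s^{-1/2}$, and a tridiagonal step attains the optimal order $1/(W^2T_s)$.

The analysis does not cover arrival costs, partial observations, or degenerate driving noise. It also excludes the binary quantizer of [1], whose log-likelihood is not strongly concave.

## Appendix A: Proof of Lemma 2

We use the Hermitian extension of the inner product. For complex $|z|<1$ put

$$\zeta=\frac{\eta z}{1-z},\qquad\omega=\sqrt{\zeta+\eta}=\sqrt{\frac\eta{1-z}},\qquad R=|\omega|.$$

Then $\operatorname{Re}\zeta>-\eta/2$, $|\arg\omega|<\pi/4$, and $R\gtrsim1$. Define $\|\phi\|_\omega^2=\|\phi\|_+^2+R^2\|\Pi\phi\|^2$. Writing $B+\zeta L=(B-\frac\eta2L)+(\zeta+\frac\eta2)L$ and using (10) gives

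$$|\langle\phi,(B+\zeta L)\phi\rangle|\gtrsim\|\phi\|_\omega^2. \tag{24}$$

By (7),

$$\max_i|\Pi\phi_i|\lesssim\theta\|\phi\|_\omega,\qquad\theta^2:=\frac1{TR^2}+\frac1R\lesssim\frac1{TR}. \tag{25}$$

Let $X=(B+\zeta L)^{-1}\delta_We$. Direct multiplication verifies

$$(I+\zeta H)^{-1}g_0=L^{1/2}X,\qquad\sum_{j\ge0}z^jg_j=\frac{L^{1/2}X}{1-z}. \tag{26}$$

To remove the consensus part of $X$, let $q=B_c^{-1}\delta_Wa$ and $X'=X-\mathbf 1\otimes q$. Then $L^{1/2}X'=L^{1/2}X$ and

$$(B+\zeta L)X'=\delta_W\Pi e-f,\qquad f=\big((S_l-S_c/K)q\big)_{l=1}^K\in\mathcal U. \tag{27}$$

By (7), $\|f\|\lesssim T^{-1/2}$, so $|\langle\phi,f\rangle|\lesssim T^{-1/2}R^{-1}\|\phi\|_\omega$. Testing (27) against $X'$ and using (24)–(25) gives

$$\|X'\|_\omega\lesssim\theta. \tag{28}$$

*Proof of (16).* Take $\zeta=j$, so that $R^2=j+\eta$. By (25), (26), and (28), the vector $(I+jH)^{-1}g_0$ has $\|\cdot\|_+$ norm $O(T^{-1/2}R^{-1/2})$ and $\|\cdot\|$ norm $O(T^{-1/2}R^{-3/2})$. For $0\le\eta x\le2-c$ we have

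$$|1-\eta x|^j\lesssim\frac1{1+jx},\qquad x|1-\eta x|^j\lesssim\frac1{(1+j)(1+jx)}.$$

Apply the spectral theorem for $H$ in the norms $\|\cdot\|$ and $\langle\cdot,H^{-1}\cdot\rangle^{1/2}$. The latter is comparable to $\|\cdot\|_+$ on $\mathcal U$ by (9). This proves (16).

*Proof of (17).* Restrict $z$ to the circle $|z|=\rho:=1-1/N$. There $R^2\le\eta N$, so $hR^2\lesssim1$. We claim that

$$\big|[L^{1/2}X]_W-\sqrt\eta\,b/\omega\big|+\big|[L^{1/2}X]_1\big|\lesssim T^{-1}R^{-3/2}. \tag{29}$$

If $TR\le1$, then (25) and (28) bound every entry of $L^{1/2}X$ by $C\theta^2\lesssim1/(TR^2)$. Since also $1/R\le1/(TR^2)$, the claim follows.

Suppose $TR>1$, so that $\theta\lesssim R^{-1/2}$. The matrix $\Omega=L^{1/2}\otimes(KQ_a)^{1/2}$ is positive definite on the range of $\Pi$. Define the boundary layer

$$Y_i=\exp\big(-\omega\Omega(W-i)h\big)(\omega\Omega)^{-1}KQ_a\Pi e.$$

It satisfies $|Y_i|\lesssim R^{-1}e^{-cR(W-i)h}$, and hence $\|Y\|\lesssim R^{-3/2}$ and $\|Y\|_+\lesssim R^{-1/2}$. Summation by parts gives

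$$(D_0/K+\omega^2L)Y=\delta_W(\Pi e+\kappa_W)+\delta_1\kappa_1+f',$$

where $f'_1=f'_W=0$ and

$$\begin{aligned}
\kappa_W&=(KQ_a)^{-1}\partial Y_W-\Pi e+h\omega^2LY_W,\\
\kappa_1&=-(KQ_a)^{-1}\partial Y_2+h\omega^2LY_1,\\
f_i'&=(KQ_a)^{-1}\big[\omega^2\Omega^2Y_i-h^{-2}(Y_{i+1}-2Y_i+Y_{i-1})\big],\qquad1<i<W.
\end{aligned}$$

All three lie in the range of $\Pi$. Taylor expansion of the exponential yields

$$|\kappa_W|\lesssim hR\lesssim\frac1R,\qquad|\kappa_1|\lesssim e^{-cTR}\lesssim\frac1{TR},\qquad\|f'\|\lesssim h^2R^4\|Y\|\lesssim R^{-3/2}.$$

The operator $B+\zeta L$ differs from $D_0/K+\omega^2L$ by $S-\eta L+(D-D_0)/K$. We have $|\langle\phi,(S-\eta L)Y\rangle|\lesssim R^{-3/2}\|\phi\|_\omega$. Since $(D-D_0)Y\in\mathcal U$, (8) gives

$$|\langle\phi,(D-D_0)Y\rangle|\lesssim\|\Pi\phi\|\|Y\|_++\|\phi\|_+\|Y\|\lesssim R^{-3/2}\|\phi\|_\omega.$$

Combining these bounds with (25) and (27) shows that

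$$|\langle\phi,(B+\zeta L)(X'-Y)\rangle|\lesssim\frac{\|\phi\|_\omega}{TR}.$$

By (24), $\|X'-Y\|_\omega\lesssim1/(TR)$. By (25), every entry of $L^{1/2}(X'-Y)$ is then $O(T^{-1}R^{-3/2})$. Since $L^{1/2}Y_W=\sqrt\eta\,b/\omega$ and $|Y_1|\lesssim1/(TR^2)$, the claim (29) follows.

Finally, $\sum_jc_jz^j=(1-z)^{-1/2}=\sqrt\eta/((1-z)\omega)$. By (26) and (29), the generating functions of $g_{j,W}-c_jb$ and $g_{j,1}$ are $O(T^{-1}|1-z|^{-1/4})$ on $|z|=\rho$. The integral of $|1-z|^{-1/2}$ over this circle is bounded uniformly in $\rho$. Parseval's identity and $\rho^{2N}\gtrsim1$ give (17). ∎

## Appendix B: Proof of Lemma 1

We use a dissipation inequality of the kind familiar in the analysis of first order methods [18]. Let $(\mu,\sigma)$ and $(\mu',\sigma')$ both obey the dual iteration, and suppose that

$$\Phi_t(\sigma)=L^{1/2}\mu,\qquad\Phi_t(\sigma')=L^{1/2}\mu'+f.$$

Here $\Phi_t$ may be the original or the linearized map. Write $\Delta$ for the difference between the two pairs. Using $\|Z\|\le1$ and (10),

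$$\begin{aligned}
\|\Delta\mu(t+1)\|^2&\le\|\Delta\mu\|^2-2\eta\langle\Phi_t(\sigma)-\Phi_t(\sigma')+f,\Delta\sigma\rangle+\eta^2\langle\Delta\sigma,L\Delta\sigma\rangle\\
&\le\|\Delta\mu\|^2-c\|\Delta\sigma\|_+^2+C\|f\|_-^2.
\end{aligned}$$

When the differences are stationary and square integrable, it follows that

$$\mathbb E\|\Delta\sigma\|_+^2\lesssim\mathbb E\|f\|_-^2. \tag{30}$$

We also use that independent centered vectors $\xi_i$ in a Hilbert space satisfy

$$\mathbb E\Big\|\sum_i\xi_i\Big\|^4\le\sum_i\mathbb E\|\xi_i\|^4+3\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^2. \tag{31}$$

Let $s^{\rm f}_i=A^{i-1}s^{t-W+1}$ be the free trajectory from the oldest state, so that $Ds^{\rm f}=0$. The remainder $s^\flat=s(t)-s^{\rm f}$ depends only on the driving noise, and $\mathbb E|s^\flat_i|^4\lesssim1$.

Apply (30) to the linearized system with $\mu'=0$ and $\sigma'=\mathbf 1\otimes s^{\rm f}$. Then $f=-\nu-S(\mathbf 1\otimes s^\flat)$. Independence and (7) give $\mathbb E\|\nu\|_-^2\lesssim Wh/T=1$. Hence $\varphi=\hat s^\circ-\mathbf 1\otimes s^{\rm f}$ satisfies $\mathbb E\|\varphi\|_+^2\lesssim1$.

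The vector $\varphi$ is linear in the independent variables $u^n$ and $\nu_k^n$. Their standardized fourth moments are bounded, because $\nabla V_k$ is Lipschitz and $w_k^n$ has Gaussian tails. Thus (31) gives $\mathbb E\|\varphi\|_+^4\lesssim1$.

Next apply (30) to the original system, with the linearized run as the primed pair. Put $\Xi_{k,i}=\nabla^2V_k(w_{k,i})-S_k$. These matrices are bounded, centered, and independent. By (A2),

$$f_{k,i}=-\Xi_{k,i}(s^\flat_i-\varphi_{k,i})+O\big(\sqrt h\,|s^\flat_i-\varphi_{k,i}|^2\big).$$

We bound the three resulting terms.

1. By (7), the quadratic remainder has expected squared norm $O(hT\cdot T^{-2})=O(h/T)$.
2. Since $\Xi$ is independent of $s^\flat$, we have $\mathbb E\|\Xi s^\flat\|_-^2\lesssim Wh^2/T=h$.
3. By (7) and the discrete product rule, scalar sequences satisfy $\|\phi\psi\|_+\lesssim T^{-1/2}\|\phi\|_+\|\psi\|_+$. Duality gives $\|\Xi\varphi\|_-\lesssim T^{-1/2}\|\Xi\|_-\|\varphi\|_+$, with $\|\Xi\|_-$ taken entrywise. By (31), $\mathbb E\|\Xi\|_-^4\lesssim h^2$. Cauchy–Schwarz then yields $\mathbb E\|\Xi\varphi\|_-^2\lesssim h/T$.

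Therefore $\mathbb E\|f\|_-^2\lesssim h/T$, which proves the first bound.

For the second bound take $\varphi=s^{*\circ}-s^{\rm f}=B_c^{-1}(S_cs^\flat+\nu_c)$, which obeys the same moment bounds. The same three estimates give $\mathbb E\|\Phi_{c,t}(s^{*\circ})\|_-^2\lesssim h/T$. The claim follows because $\Phi_{c,t}$ is strongly monotone in $\|\cdot\|_+$. ∎

## Appendix C: Proof of Theorem 3

By (7) and $\|\phi\|^2\le2T|\phi_1|^2+2T^2\|\partial\phi\|^2$, we have $\langle\phi,P\phi\rangle\asymp\|\phi\|_+^2$. Hence $\|\mu\|_*:=\langle\mu,P^{-1}\mu\rangle^{1/2}\asymp\|\mu\|_-$.

The adjoint $\tilde U^T\phi=(\phi_1,\phi_1,\phi_2,\dots,\phi_{W-1})$ does not increase $\langle\phi,P\phi\rangle$. By duality, $\tilde U$ is nonexpansive in $\|\cdot\|_*$.

Before the shift, the update of $\mu$ has Jacobian $I-\eta'P\bar H$. This operator is self-adjoint for $\|\cdot\|_*$, and by (9) its spectrum lies in $[1-C\eta',1-c\eta']$. Take $\eta_0=1/C$. If $\mu^*(t)$ denotes the optimal dual variable, then

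$$\|\mu(t+1)-\mu^*(t+1)\|_*\le(1-c\eta')\|\mu(t)-\mu^*(t)\|_*+\|\mu^*(t+1)-\tilde U\mu^*(t)\|_*. \tag{32}$$

As in Section III-A, $\mu^*(t)=-L^{-1/2}\xi(t)$, now with $\xi_k(t)=\ell_k(s^*(t),t)$. By (18), Lemma 1, and $h\le T$, the true centralized error has entries with second moment $O(1/T)$. Since the scores are uniformly Lipschitz, the entries of $\xi(t)$ and the vectors $\alpha(t),\beta(t)$ in (6) have second moments $O(1/h)$.

The difference $\xi(t+1)-\tilde U\xi(t)$ has three parts. The first two are $h\delta_W\xi_W(t+1)$ and $-h\delta_1\xi_1(t)$. By (7), each has expected squared $\|\cdot\|_-$ norm $O(h/T)$. The third is the change in the scores of the retained samples. By (6) and strong monotonicity, its norm is at most

$$C\|s^*(t+1)-\tilde s(t+1)\|\lesssim\frac h{\sqrt T}\big(|\alpha(t+1)|+|\beta(t+1)|\big).$$

The last term of (32) therefore has root mean square $O(\sqrt{h/T})$. Iterating (32) gives $\limsup_t\mathbb E\|\mu-\mu^*\|_*^2\lesssim h/T$.

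Strong monotonicity of $\Phi_t$ gives $\|\hat s-\mathbf 1\otimes s^*\|_+\lesssim\|\mu-\mu^*\|_*$. By (7), $\limsup_t\mathbb E|d_k(t)|^2\lesssim h/T^2=1/(W^2h)$. ∎
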